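\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pd}{\partial}
\newcommand{\fd}{\partial_t^{\beta}}
\newcommand{\e}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf Shocks and small divisors for Hamilton-Jacobi equations with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study periodic perturbations of the linear datum $P\cdot x$ for the equation $\fd u+H(Du)=0$, with $0<\beta<1$ and $H$ smooth and uniformly convex. For $\beta=1$ every nonconstant perturbation produces shocks. For $\beta<1$ we prove that all sufficiently small smooth perturbations give global classical solutions if and only if $DH(P)$ is Diophantine, and we find the sharp regularity threshold. In dimension $d\ge2$, for a generic smooth perturbation, the slopes $P$ which produce shocks form an open dense set. In a ball around the minimum point of $H$, the measure of this set is comparable to the amplitude of the perturbation, when the amplitude is small.
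\end{abstract}

\begin{description}
\item[{\bf AMS subject classification}:] 35R11, 35F21, 35B65, 49L25.
\item[{\bf Keywords}:] Caputo time derivative, Hamilton-Jacobi equation, shocks, Diophantine condition, subordinator.
\end{description}

\section{Introduction}
Equations with a fractional derivative in time describe transport in media which trap the particles for long random periods. For Hamilton-Jacobi equations, the theory of viscosity solutions was extended to this setting in \cite{gn,ty}. Later work has dealt with H\"older estimates and large time behavior \cite{lty}, homogenization \cite{ms}, viscous equations \cite{cg} and optimal control \cite{cdi,zc}. Much less is known about the singularities of the solutions.

The purpose of this paper is to determine when the memory prevents singularities from forming. Let $H$ be smooth and uniformly convex, let $P\in\R^d$ and let $g$ be $2\pi$-periodic in each variable. The solution of
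\begin{equation}\label{HJ}
\pd_t u+H(Du)=0,\qquad u(x,0)=P\cdot x+g(x),
\end{equation}
is given by the Hopf-Lax formula. If $g$ is not constant, the characteristics cross and $Du$ becomes discontinuous, that is, a shock forms. This happens however small and smooth $g$ is, and for every $P$. When $H(p)=|p|^2/2$, the slope $P$ can even be removed by a Galilean transformation.

We consider the problem
\begin{equation}\label{HJf}
\left\{\begin{array}{ll}
\fd u+H(Du)=0\quad&(x,t)\in\R^d\times(0,\infty),\\[4pt]
u(x,0)=P\cdot x+g(x)&x\in\R^d,
\end{array}\right.
\end{equation}
where $\beta\in(0,1)$ and
\[
\fd u(x,t)=\frac1{\Gamma(1-\beta)}\int_0^t\frac{\pd_s u(x,s)}{(t-s)^\beta}\,ds .
\]
Camilli, De Maio and Iacomini \cite{cdi} proposed to solve this equation by averaging the Hopf-Lax solution over a random time $E_t$, the inverse of a stable subordinator. In their numerical tests the average smooths out edges which persist in the classical equation. Their formula is not the viscosity solution in general (see Section \ref{sec:HL}), but it suggests a mechanism: an average in time spreads out a singularity which moves, and preserves one which is at rest. Singularities at rest do occur. Coclite, Dipierro, Maddalena and Valdinoci \cite{cdmv} proved blow-up for the time-fractional Burgers equation with datum $-x$; see also \cite{lmz}. We know of no earlier result which excludes shocks for a nonconstant periodic perturbation.

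We show that the answer depends on the arithmetic of the velocity $\omega=DH(P)$. For $\tau\ge1$ set
\[
\gamma_\tau(\omega)=\inf_{k\in\Z^d\setminus\{0\}}|k|^\tau\,|k\cdot\omega| .
\]
The vector $\omega$ is called Diophantine if $\gamma_\tau(\omega)>0$ for some $\tau$. Let $\varrho_\tau(P)$ be the radius of the largest open ball, centered at $0$ in the Besov space $B^{\tau+2}_{\infty,1}$, whose elements $g$ never produce a shock. Our main result (Theorems \ref{global} and \ref{radius}) is the estimate
\begin{equation}\label{main}
c\,\min\{1,\gamma_\tau(\omega)\}\le\varrho_\tau(P)\le C\,\gamma_\tau(\omega),
\end{equation}
with constants independent of $P$. Below the lower bound the solution is classical for all times and $D^2u=O(t^{-\beta})$. Hence all small smooth perturbations stay smooth exactly when $\omega$ is Diophantine. For $d\ge2$ and almost every $P$, smallness in $C^s$ excludes shocks if and only if $s>d+1$.

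We then fix the perturbation and study the set $\cS(g)$ of the slopes which produce a shock, for $d\ge2$ (Theorem \ref{web}). This set is open, and for generic smooth $g$ the set $\cS(\e g)$ is dense for every $\e>0$. On the other hand, if $g$ is smooth and nonconstant and $B$ is an open ball containing the minimum point of $H$, then
\[
c\,\e\le|\cS(\e g)\cap B|\le C\,\e\qquad\text{for small }\e,
\]
with constants depending also on $g$ and $B$. So, for generic $g$ and small $\e$, the slopes without shocks form a closed nowhere dense set which fills most of $B$.

This is the picture of KAM theory, although \eqref{HJf} has constant coefficients. The reason is that the Caputo derivative keeps the datum in the equation, where it acts at time $t$ as a potential $t^{-\beta}g/\Gamma(1-\beta)$ together with a damping of the same order. The stationary analogue is the existence of invariant graphs for damped Hamiltonian systems \cite{ag,ccl,sw}. Those results do not apply here, since the equation at time $t$ involves the whole past of the solution. Stabilization by a Diophantine background is also known in magnetohydrodynamics \cite{czz,bfz}, where a loss of derivatives is compensated by additional regularity of the data. The endpoint estimate \eqref{main} leaves no room for such a loss. We avoid it by straightening the characteristic field with a change of variables which is Lipschitz in time, and therefore almost commutes with $\fd$. We also use Tao's frequency envelopes \cite{tao} and, in the study of shocks, an argument of Fathi \cite{f} on the regularity of $C^1$ solutions.

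The paper has the following structure. Section \ref{sec:basic} contains the assumptions, some estimates valid for all solutions and the linear estimate given by the subordinator. Global classical solutions are constructed in Section \ref{sec:global}. Section \ref{sec:shocks} deals with shocks and completes the proofs of the main results. In Section \ref{sec:ex} we discuss some examples and the formula of \cite{cdi}.

\section{The basic estimates and the subordinator process}\label{sec:basic}
Let $\T^d=\R^d/(2\pi\Z)^d$. We write $\|\cdot\|$ for the sup norm on $\T^d$ and $w(t)$ for $w(\cdot,t)$. Throughout the paper we assume that
\begin{align}
&H\in C^\infty(\R^d),\quad D^2H\ge\theta I\ \text{ with }\theta>0,\quad D^jH\text{ is bounded for each }j\ge2;\label{hypH}\\
&g:\T^d\to\R\text{ is Lipschitz continuous, with constant }L_g.\label{hypg}
\end{align}
Only the values of $H$ on $\{|p-P|\le L_g\}$ matter. The global bounds in \eqref{hypH} make the constants uniform in $P$.

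By the solution of \eqref{HJf} we mean $u=P\cdot x-H(P)t^\beta/\Gamma(1+\beta)+w$, where $w$ is the periodic viscosity solution of
\begin{equation}\label{eqw}
\fd w+G(Dw)=0,\qquad w(0)=g,
\end{equation}
with $G(p)=H(P+p)-H(P)$. More generally, we consider \eqref{eqw} for any $G$ of the form
\begin{equation}\label{hypG}
\begin{gathered}
G(p)=\omega\cdot p+Q(p),\qquad Q(0)=0,\quad DQ(0)=0,\\
D^2Q\ge\theta I,\qquad \sup|D^jQ|\le\sup|D^jH|\quad(j\ge2).
\end{gathered}
\end{equation}
For $\e\in(0,1]$, this class of problems is invariant under the scaling
\begin{equation}\label{scaling}
w\mapsto\e^{-1}w(x,\e^{-1/\beta}t),\qquad g\mapsto g/\e,\qquad G\mapsto\e^{-2}G(\e p),
\end{equation}
which changes $\omega$ into $\omega/\e$. Unless otherwise stated, $c$ and $C$ depend only on $d,\beta,\tau,H$. In particular, they do not depend on $\omega$.

Functions on $[0,\infty)$ are extended to negative times by their initial value. The Caputo derivative then takes the translation invariant form
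\begin{equation}\label{marchaud}
\fd f(t)=\int_0^\infty\big(f(t)-f(t-r)\big)\nu(r)\,dr,\qquad\nu(r)=\frac{\beta\,r^{-1-\beta}}{\Gamma(1-\beta)},
\end{equation}
which we use as the definition for functions given on $(-\infty,t]$. The fractional integral is $I^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$.

We recall from \cite{gn} that \eqref{eqw} has a unique continuous viscosity solution, and that a subsolution which starts below a supersolution stays below it. The same is true if $G(p)$ is replaced by $b(x,t)\cdot p$, with $b$ continuous and Lipschitz in $x$. In the viscosity inequalities, the test function replaces the solution in \eqref{marchaud} only on an arbitrarily short interval $0<r<r_0$. We will use the following consequence of comparison, for both kinds of Hamiltonians. If $y$ and $e$ are continuous and $|\fd y+G(Dy)|\le e(t)$ in the viscosity sense, then
\begin{equation}\label{stab}
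\|y(t)-w(t)\|\le\|y(0)-g\|+I^\beta e(t).
\end{equation}
Indeed, for smooth $e$ the functions $y\mp I^\beta e$ are a sub- and a supersolution, and the general case follows by approximation.

\begin{proposition}\label{basic}
Let $w$ solve \eqref{eqw}. Set $\lambda_t=t^{-\beta}/\Gamma(1-\beta)$ and $F_t=-\lambda_t^{-1}\fd w(t)$. For $t,h>0$ we have:
\begin{enumerate}
\item[(i)] $\min g\le w\le\max g$ and $\|Dw(t)\|\le L_g$;
\item[(ii)] $\|w(t+h)-w(t)\|\le C\,(\osc g)\,h/t$;
\item[(iii)] $w(t)$ is a viscosity solution of $G(Dw(t))=\lambda_tF_t$ on $\T^d$, and $\|F_t\|_{C^{1-\beta}}\le CL_g$;
\item[(iv)] $\osc w(t)\to0$ and $\osc(F_t-g)\to0$ as $t\to\infty$.
\end{enumerate}
\end{proposition}
The bound (ii) is of B\'enilan-Crandall type (compare \cite{ig}). We need it only as a tool, with a constant independent of $\omega$.
\begin{proof}
Comparison with constants and with translates of $w$ gives (i). The function $w(x,\mu t)$ solves \eqref{eqw} with Hamiltonian $\mu^\beta G$, so \eqref{stab} yields
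\begin{equation}\label{crude}
\|w(t)-w(s)\|\le\frac{|t^\beta-s^\beta|}{\Gamma(1+\beta)}\max_{|p|\le L_g}|G(p)|.
\end{equation}
Thus $w$ is absolutely continuous in time, and $\fd w$ is well defined and continuous for $t>0$. If $w(t_0)-\phi$ has a strict local maximum at $x_0$, then $w-\phi-n(t-t_0)^2$ has local maxima at points $(x_n,t_n)\to(x_0,t_0)$. At these points $\fd w+G(D\phi)\le0$. Letting $n\to\infty$, and arguing in the same way at minima, we get the equation in (iii).

To prove (ii), let $z(t)=w(t+h)-w(t)$ for $t\in\R$. Suppose that $m=\max_{\T^d\times[0,T]}tz$ is positive and is attained at time $t$. Doubling the space variable in the stationary equations for $w(t+h)$ and $w(t)$, we find a maximum point $x$ of $z(t)$ where $\fd z(x,t)\le0$. Let $\kappa=(1-\beta)/4$. For $r\le\kappa t$,
\[
z(x,t)-z(x,t-r)\ge\frac mt-\frac m{t-r}\ge-\frac{2mr}{t^2}.
\]
By (i), the integral of $z(x,\cdot)$ over any interval is at most $h\osc g$. Integrating by parts, we get $\int_{\kappa t}^\infty z(x,t-r)r^{-1-\beta}dr\le(\kappa t)^{-1-\beta}h\osc g$. Therefore
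\[
0\ge\int_0^\infty\frac{z(x,t)-z(x,t-r)}{r^{1+\beta}}\,dr\ge(\kappa t)^{-\beta}\Big(-\frac m{2t}+\frac mt-\frac{h\osc g}{\kappa t}\Big),
\]
and $m\le2h\osc g/\kappa$. The same argument applies to $-z$.

Next, by \eqref{marchaud},
\begin{equation}\label{Ft}
F_t=g-w(t)-\beta\int_0^1\frac{w(t)-w((1-\rho)t)}{\rho^{1+\beta}}\,d\rho .
\end{equation}
By (i) and (ii), the numerator is bounded by $CL_g\rho$, and its values at $x$ and $y$ differ by at most $CL_g\min\{\rho,|x-y|\}$. This gives the bound in (iii).

Integrating the equation in (iii) over $\T^d$, we obtain $\frac\theta2\int|Dw(t)|^2\le\lambda_t\int F_t\to0$. Since the functions $w(t)$ are equi-Lipschitz, $\osc w(t)\to0$. The last assertion follows from \eqref{Ft} by dominated convergence.
\end{proof}

\begin{definition}
The solution has a shock at time $t>0$ if $w(t)\notin C^1(\T^d)$. It is classical if $w\in C([0,\infty);C^2(\T^d))$. It is smooth on an interval $\mathcal I$ if $w\in C(\mathcal I;C^N(\T^d))$ for every $N$.
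\end{definition}
By Proposition \ref{basic}, a classical solution satisfies the equation at every point with $t>0$.

We turn to the linear equation. Let $S_\rho$ be the stable subordinator with $\E[e^{-zS_\rho}]=e^{-\rho z^\beta}$, and let $E_t=\inf\{\rho:S_\rho>t\}$. The density of $E_t$ is $\rho\mapsto t^{-\beta}M_\beta(\rho t^{-\beta})$, where
\[
M_\beta(y)=\frac1{2\pi i}\int e^{z-yz^\beta}z^{\beta-1}dz
\]
and the integral is over a Hankel contour \cite{mmp,mst}. The contour can be chosen so that $\operatorname{Re}z^\beta\ge c>0$ on it. Hence $M_\beta$ and its derivatives decay exponentially on $[0,\infty)$. The density of $S_\rho$ is $r\mapsto r^{-1}\Phi(\rho r^{-\beta})$, with $\Phi(y)=\beta yM_\beta(y)$.

Write $\pd_\omega=\omega\cdot D$ and define
\[
\mathcal T_rf(x)=\frac1r\int_0^\infty\Phi(\rho r^{-\beta})f(x-\rho\omega)\,d\rho,\qquad
\mathcal Rf(t)=\int_0^\infty\mathcal T_r[f(t-r)]\,dr .
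\]
On $e^{ik\cdot x}$, the Laplace transform of $\mathcal T_r$ is $(z^\beta+ik\cdot\omega)^{-1}$. So we have Duhamel's formula
\begin{equation}\label{duhamel}
Z=\mathcal R\big(\fd Z+\pd_\omega Z\big)
\end{equation}
whenever $Z$ is a trigonometric polynomial in $x$ whose coefficients are Lipschitz in $t$ and vanish for $t\le0$.

\begin{proposition}\label{linear}
Let $V$ be the space of trigonometric polynomials with frequencies in a finite set on which $|k\cdot\omega|\ge\sigma>0$. Then
\begin{equation}\label{bohr}
\|\pd_\omega^{-1}f\|\le C\sigma^{-1}\|f\|\qquad\text{for }f\in V.
\end{equation}
If $f:(-\infty,T]\to V$ is bounded and continuous, then $\sup_t\|\mathcal Rf\|\le C\sigma^{-1}\sup_t\|f\|$. The same inequality holds for the Lipschitz constants in time.
\end{proposition}
\begin{proof}
Bohr's inequality \cite{bo} says that $\sup|\psi|\le\frac\pi{2\sigma}\sup|\psi'|$ for a trigonometric sum $\psi$ on $\R$ with no frequency in $(-\sigma,\sigma)$. Applied on the lines parallel to $\omega$, it gives \eqref{bohr}.

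Clearly $\|\mathcal T_rf\|\le Cr^{\beta-1}\|f\|$. Since $\Phi(0)=0$, two integrations by parts in $\rho$ give $\|\mathcal T_r\pd_\omega^2f\|\le Cr^{-1-\beta}\|f\|$. By \eqref{bohr}, the norm of $\mathcal T_r$ on $V$ is at most $C\min\{r^{\beta-1},\sigma^{-2}r^{-1-\beta}\}$, and the integral of this function is $C/\sigma$. The last assertion holds because $\mathcal R$ commutes with translations in time.
\end{proof}

\section{Global classical solutions}\label{sec:global}
We use the Littlewood-Paley decomposition and Bernstein's inequalities \cite{bcd}. The letters $J,K$ denote elements of $\{1,2,4,\dots\}$. Let $\varphi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $\Delta_K$ and $\Pi_K$ be the Fourier multipliers with symbols $\varphi(k/K)-\varphi(2k/K)$ and $\varphi(k/2K)-\varphi(4k/K)$. They are uniformly bounded for the sup norm. The function $f_K=\Delta_Kf$ has frequencies in $K/2\le|k|\le2K$, and $\Pi_K$ is the identity on such functions. We set
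\[
\|f\|_{B^s}=\sum_KK^s\|f_K\| .
\]
This is the norm of $B^s_{\infty,1}(\T^d)$ modulo constants, and $C^{s'}\subset B^s\subset C^s$ for $s'>s>0$.

\begin{theorem}\label{global}
Assume \eqref{hypH} and let $\tau\ge1$. There are $c,C>0$ with the following property. If $0<\gamma\le\min\{1,\gamma_\tau(DH(P))\}$ and $\|g\|_{B^{\tau+2}}\le c\gamma$, then the solution of \eqref{HJf} is classical, and for all $t\ge0$
\begin{equation}\label{decay}
\|w(t)\|_{B^{\tau+2}}\le C\|g\|_{B^{\tau+2}},\qquad\|D^2w(t)\|\le\frac{C\|g\|_{B^{\tau+2}}}{1+\gamma t^\beta}.
\end{equation}
If moreover $g\in C^\infty(\T^d)$, the solution is smooth on $[0,\infty)$.
\end{theorem}

We first need a continuation principle.
\begin{lemma}\label{local}
Let $g\in C^\infty(\T^d)$. There is $T^*\in(0,\infty]$ such that $w$ is smooth on $[0,T^*)$ and, if $T^*<\infty$, then $\sup_{t<T^*}\|D^2w(t)\|=\infty$.
\end{lemma}
\begin{proof}
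Consider the equation
\begin{equation}\label{volterra}
y=y_0+I^\beta[f-G(Dy)],
\end{equation}
with $y_0\in C^\infty(\T^d)$ and $f$ continuous in time with values in every $C^N$. In a Hilbert space, $y=y_0+I^\beta q$ with $q$ continuous implies $|y|^2\le|y_0|^2+2I^\beta\langle y,q\rangle$. This is proved in \cite{al} for absolutely continuous $y$, and it extends by approximation of $q$. Moreover, the usual Moser estimates \cite[Ch.~13 and 16]{ta} give $|\langle y,G(Dy)\rangle_{H^N}|\le C_N\|y\|_{H^N}^2$, where $C_N$ depends on a bound for $\|y\|_{C^2}$. Hence smooth solutions of \eqref{volterra} satisfy
\begin{equation}\label{energy}
\|y\|_{H^N}^2\le\|y_0\|_{H^N}^2+I^\beta\big[\|f\|_{H^N}^2+C_N\|y\|_{H^N}^2\big].
\end{equation}
The same inequality holds for the Fourier-Galerkin approximations of \eqref{volterra}, which exist as long as they are bounded. With one $N>d/2+2$, it bounds them in $C^2$ on a common time interval. The fractional Gronwall lemma \cite[Lemma 7.1.1]{he} then bounds them in every $H^N$ on that interval. They are equicontinuous in time by the equation, so a subsequence converges to a smooth local solution of \eqref{volterra}.

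Suppose now that $w$ is smooth on $[0,T]$, with $T\ge0$. Let $w^T(t)=w(\min\{t,T\})$ and $f=-\fd w^T$. Then $w^T=g-I^\beta f$, and $f=G(Dw)$ on $(0,T]$. By \eqref{crude} and interpolation, $w^T$ is H\"older continuous near $T$, with any exponent less than $1$ and with values in any $C^N$. So $f$ is continuous on $[T,\infty)$ with values in $C^N$. Solve \eqref{volterra} from the initial time $T$, with this $f$ and $y_0=w(T)$, and set $y=w$ on $[0,T]$. Then $y=g-I^\beta G(Dy)$ on an interval $[0,T']$ with $T'>T$. Let $q_n$ be smooth functions converging to $G(Dy)$ in $C([0,T'];C^1)$. Applying \eqref{stab} to $g-I^\beta q_n$, we see that $y=w$.

Thus the maximal interval of smoothness has the form $[0,T^*)$. If $T^*<\infty$ and $D^2w$ is bounded on it, then \eqref{energy} bounds $w$ in every $H^N$. By interpolation $w$ is smooth on $[0,T^*]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
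By the scaling \eqref{scaling} with $\e=\gamma$, we may assume that $\gamma=1$, so that $|k\cdot\omega|\ge|k|^{-\tau}$ for $k\ne0$. We may also assume that $g$ is smooth and nonconstant. Indeed, mollification does not increase $\|g\|_{B^{\tau+2}}$, the bounds \eqref{decay} pass to the limit by \eqref{stab}, and the first of them implies that $w$ is classical.

Let $v=Dw$, $a=DQ$ and $A=D^2Q(0)$. Define
\[
c_K=\sum_J\min\{J/K,K/J\}^{1/2}J^{\tau+1}\|Dg_J\|,\qquad\eta=\sum_Kc_K\le C\|g\|_{B^{\tau+2}} .
\]
Then $\|v_K(0)\|\le c_KK^{-\tau-1}$ and $0<c_J\le\max\{J/K,K/J\}^{1/2}c_K$. We assume $\eta\le1$, so that $\|v\|\le1$. On $[0,T^*)$ we have
\begin{equation}\label{eqK}
\fd v_K+(\omega+a(v))\cdot Dv_K=R_K,\qquad R_K=a(v)\cdot Dv_K-\Delta_KD[Q(v)].
\end{equation}
Let $m=\lceil\tau\rceil+2$. By Lemma \ref{comm}, proved after this theorem,
\begin{equation}\label{RK}
\|R_K\|\le C\|Dv\|\,e_K,\qquad e_K=\sum_J\min\{1,J/K\}^m\|v_J\| .
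\end{equation}
Summing geometric series, we see that for $1\le\rho\le\tau+1$
\begin{equation}\label{envelope}
\|v_J\|\le Nc_JJ^{-\rho}\ \text{ for all }J\quad\Longrightarrow\quad e_K\le CNc_KK^{-\rho}\ \text{ for all }K.
\end{equation}

For $T_0<T^*$, let $M=M(T_0)$ be the least constant such that
\begin{align}
\|v_K(t)\|&\le M\,\frac{c_K}{Kt^\beta},\label{B1}\\
\|v_K(t)-v_K(t')\|&\le M\,\frac{c_K}{Kt^\beta}\Big(\frac{t-t'}t+\frac K{t^{\beta/\tau}}\Big)\label{B2}
\end{align}
for all $K$ and all $0<t/2\le t'\le t\le T_0$. Since $w$ is smooth and $c_K\ge c_1K^{-1/2}$, the quotients which define $M$ are continuous and tend to $0$ uniformly as $K\to\infty$ or $t\to0$. So $M$ is finite and continuous in $T_0$, and $M(0^+)=0$.

We claim that there are $\delta_0\in(0,1)$ and $M_0$, depending only on $d,\beta,\tau,H$, such that
\begin{equation}\label{claim}
\delta:=M\eta\le\delta_0\quad\Longrightarrow\quad M\le M_0 .
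\end{equation}
In the proof of the claim, the constants $C$ do not depend on $M$. Since $v$ has mean zero, \eqref{B1} gives
\begin{equation}\label{Dv}
\|v(t)\|+\|Dv(t)\|\le C\delta t^{-\beta}.
\end{equation}

\emph{Step 1: a bound without decay.}
Let $N<\infty$ be the supremum of $K^{\tau+1}\|v_K(t)\|/c_K$ over all $K$ and all $t\le T_0$. Apply \eqref{stab} to the transport equation \eqref{eqK}, comparing the component of $v_K$ in any direction with the zero solution. By \eqref{RK}, \eqref{envelope} and \eqref{Dv},
\[
\|v_K(t)\|\le c_KK^{-\tau-1}\big(1+C\delta N\,I^\beta[s^{-\beta}](t)\big).
\]
Now $I^\beta[s^{-\beta}]$ is the constant $\Gamma(1-\beta)$. Hence $N\le2$ if $\delta_0$ is small, that is,
\begin{equation}\label{high}
\|v_K(t)\|\le2c_KK^{-\tau-1}\qquad\text{for }t\le T_0 .
\end{equation}
In particular, \eqref{B1} and \eqref{B2} hold with $4$ in place of $M$ when $K\ge t^{\beta/\tau}$. This covers all $K$ if $t\le1$.

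\emph{Step 2: the change of variables.}
Fix $T\in(1,T_0]$ and set
\[
\lambda=T^{-\beta},\qquad\Lambda=T^{\beta/\tau},\qquad\text{so that }\lambda=\Lambda^{-\tau}\le\Lambda^{-1}.
\]
For $J\le\Lambda$ and $t\in[T/8,T]$, let $v_J^\sharp(t)$ be the mean of $v_J$ over the time interval $[t-h_J,t]$, where $h_J=TJ/(16\Lambda)$. By \eqref{B2}, $\|v_J(t)-v_J(t')\|\le CMc_J\lambda/\Lambda$ for $t'$ in this interval. Together with \eqref{B1}, this gives
\begin{equation}\label{sharp}
\|v_J^\sharp-v_J\|\le CMc_J\frac\lambda\Lambda,\qquad\|v_J^\sharp\|+T\|\pd_tv_J^\sharp\|\le CMc_J\frac\lambda J .
\end{equation}
Define
\[
\chi(t)=A\sum_{J\le\Lambda}\pd_\omega^{-1}v_J^\sharp(t)\quad\text{for }t\in[T/8,T],\qquad\chi(t)=\chi(T/8)\quad\text{for }t<T/8,
\]
and write $\tilde f(x,t)=f(x+\chi(x,t),t)$. By \eqref{bohr}, \eqref{sharp} and $\tau\ge1$,
\begin{equation}\label{chi}
\|\chi\|+T\|\pd_t\chi\|\le CM\lambda\sum_{J\le\Lambda}c_JJ^{\tau-1}\le\frac{C\delta}\Lambda .
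\end{equation}
On $[T/8,T]$ we have $\|\pd_\omega\chi-Av\|\le C\delta\lambda/\Lambda$, by \eqref{sharp} for $J\le\Lambda$ and by \eqref{B1} for $J>\Lambda$. Also $\|Av-a(v)\|\le C\|v\|^2$ and $\|a(v)-a(\tilde v)\|\le C\|Dv\|\,\|\chi\|$. By \eqref{Dv}, \eqref{chi} and $\lambda\le1/\Lambda$, we conclude that
\begin{equation}\label{straight}
\|\pd_\omega\chi-a(\tilde v)\|\le C\delta\lambda/\Lambda\qquad\text{on }[T/8,T].
\end{equation}

\emph{Step 3: reduction to constant coefficients.}
Fix $K\le\Lambda$ and let $e^*=\sup_{[T/16,T]}e_K$. Note that $\|v_K\|\le e^*$ on $[T/16,T]$. Let $\zeta(t)\in[0,1]$ be smooth, equal to $0$ for $t\le T/8$ and to $1$ for $t\ge T/4$, with $|\zeta'|\le C/T$. By \eqref{marchaud} and \eqref{eqK}, the function $Y=\zeta v_K$ satisfies
\[
\fd Y+(\omega+a(v))\cdot DY=f_1+f_2 .
\]
Here $f_1=f_2=0$ for $t\le T/8$, while for $t>T/8$
\begin{align*}
f_1(t)&=\zeta(t)\int_{-\infty}^{T/16}v_K(s)\nu(t-s)\,ds,\\
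f_2(t)&=\zeta(t)R_K(t)+\int_{T/16}^t\big(\zeta(t)-\zeta(s)\big)v_K(s)\nu(t-s)\,ds .
\end{align*}
In $f_1$ we have $t-s\ge T/16$. From \eqref{high}, \eqref{RK} and \eqref{Dv} we get
\begin{equation}\label{f12}
\|f_1\|+T\|\pd_tf_1\|+K^{-1}\|Df_1\|\le C\lambda c_KK^{-\tau-1},\qquad\|f_2\|\le C\lambda e^* .
\end{equation}
The chain rule and \eqref{marchaud} give $\fd\tilde Y+\pd_\omega\tilde Y=\tilde f_1+f_3$, where
\begin{align*}
f_3={}&\tilde f_2+\big(\pd_\omega\chi-a(\tilde v)\big)\cdot\widetilde{DY}\\
&+\int_0^\infty\big[Y(x+\chi(x,t),t-r)-Y(x+\chi(x,t-r),t-r)\big]\nu(r)\,dr .
\end{align*}
We have $\|DY\|\le CKe^*\le C\Lambda e^*$ for all $t\le T$. So the second term is at most $C\delta\lambda e^*$, by \eqref{straight}. By \eqref{chi}, the integral is at most
\[
C\delta e^*\int_0^\infty\min\{1,r/T\}\nu(r)\,dr\le C\delta\lambda e^* .
\]
Thus $\|f_3\|\le C\lambda e^*$. Moreover, \eqref{f12} and \eqref{chi} give $\|\tilde f_1\|+T\|\pd_t\tilde f_1\|\le C\lambda c_KK^{-\tau-1}$.

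The function $Z=\Pi_K\tilde Y$ has frequencies in $0<|k|\le4K$. It is Lipschitz in time, by Proposition \ref{basic}(ii) and \eqref{chi}, and it vanishes for $t\le T/8$. By \eqref{duhamel}, $Z=Z_1+Z_3$ with $Z_1=\mathcal R\Pi_K\tilde f_1$ and $Z_3=\mathcal R\Pi_Kf_3$. Proposition \ref{linear}, with $\sigma=(4K)^{-\tau}$, yields for $t,t'\le T$
\begin{equation}\label{Z}
\begin{gathered}
\|Z_1(t)\|\le C\frac{c_K\lambda}K,\qquad\|Z_1(t)-Z_1(t')\|\le C\frac{c_K\lambda}K\,\frac{|t-t'|}T,\\
\|Z_3(t)\|\le CK^\tau\lambda e^* .
\end{gathered}
\end{equation}

\emph{Step 4: proof of the claim.}
For $t\in[T/4,T]$ we have $Z(t)=\mathcal P_tv_K(t)$, where $\mathcal P_tf=\Pi_K[f(\cdot+\chi(\cdot,t))]$. If $f$ has frequencies in $K/2\le|k|\le2K$, then \eqref{chi} gives
\[
\|\mathcal P_tf-f\|\le C\delta\|f\|,\qquad\|\mathcal P_tf-\mathcal P_{t'}f\|\le C\delta\,\frac{|t-t'|}T\,\|f\| .
\]
So $\|f\|\le2\|\mathcal P_tf\|$ if $\delta_0$ is small. By \eqref{high} and \eqref{envelope}, $e^*\le Cc_KK^{-\tau-1}$. Hence \eqref{Z} gives $\|v_K(T)\|\le2\|Z(T)\|\le Cc_K\lambda/K$. Since $T$ and $K\le\Lambda$ are arbitrary, and in view of Step 1, the bound \eqref{B1} holds with a constant $C$ in place of $M$.

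We insert this improved bound in \eqref{envelope}, with $\rho=1$, and obtain $e^*\le Cc_K\lambda/K$. Moreover $K^\tau\lambda=(K/\Lambda)^\tau\le K/\Lambda$. Therefore, for $t'\in[T/2,T]$,
\begin{align*}
\|v_K(T)-v_K(t')\|&\le2\|Z(T)-Z(t')\|+2\|(\mathcal P_T-\mathcal P_{t'})v_K(t')\|\\
&\le C\,\frac{c_K\lambda}K\Big(\frac{T-t'}T+\frac K\Lambda\Big).
\end{align*}
So \eqref{B2} also holds with a constant $C$ in place of $M$. This proves \eqref{claim}.

Finally, choose $c$ so small that $\eta\le\min\{1,\delta_0/(2M_0)\}$. Then $M\le2M_0$ implies $M\le M_0$, and by continuity $M(T_0)\le M_0$ for all $T_0<T^*$. The bounds \eqref{high} and \eqref{Dv} give \eqref{decay} on $[0,T^*)$, and $T^*=\infty$ by Lemma \ref{local}.
\end{proof}

It remains to prove \eqref{RK}, which is a variant of the commutator estimates in \cite[Ch.~2]{bcd}.
\begin{lemma}\label{comm}
Let $v$ be the gradient of a smooth function on $\T^d$, with $\|v\|\le1$. Then \eqref{RK} holds.
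\end{lemma}
\begin{proof}
Write $v=l+h$ with $l=\sum_{J\le2K}v_J$. Then $\Delta_Kh=0$ and
\[
\|l\|\le C,\qquad\|Dl\|+K\|h\|\le C\|Dv\|,\qquad\|h\|+K^{-m}\|D^ml\|\le Ce_K .
\]
Let $b=a(l)$. Then $\|Db\|\le C\|Dl\|$, and $\|D^mb\|\le C\|D^ml\|$ by Moser's inequality. Since $l$ is a gradient, $D[Q(l)]=b\cdot Dl$. Hence
\[
R_K=(a(v)-b)\cdot Dv_K-D\Delta_K[Q(v)-Q(l)]+\big\{b\cdot D\Delta_Kl-\Delta_K(b\cdot Dl)\big\}.
\]
The first term is at most $C\|h\|\,\|Dv\|$. In the second, $Q(v)-Q(l)=b\cdot h+O(|h|^2)$, and
\[
\|\Delta_K(b\cdot h)\|=\|\Delta_K(b\cdot h)-b\cdot\Delta_Kh\|\le CK^{-1}\|Db\|\,\|h\| .
\]
By Bernstein's inequality, the second term is also at most $C\|h\|\,\|Dv\|$.

The third term, at the point $x$, equals $\int_{\R^d}K^d\psi(Ky)\Theta(y)\,dy$. Here $\psi$ is a Schwartz function with all moments equal to zero, and $\Theta(y)=(b(x)-b(x-y))\cdot Dl(x-y)$. By the Leibniz rule,
\begin{align*}
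|D^m\Theta(y)|&\le C|y|\,\|Db\|\,\|D^{m+1}l\|+C\sum_{j=1}^m\|D^jb\|\,\|D^{m+1-j}l\|\\
&\le C(1+K|y|)\,\|Dl\|\,\|D^ml\| .
\end{align*}
In the last step we used Bernstein's inequality and interpolation between the derivatives of order $1$ and $m$. Subtracting from $\Theta$ its Taylor polynomial of degree $m-1$ at $0$, we bound the third term by $CK^{-m}\|Dl\|\,\|D^ml\|\le C\|Dv\|e_K$.
\end{proof}

\begin{remark}
The convexity of $H$ is not used in the proof of Theorem \ref{global}. It is needed for the converse results which follow.
\end{remark}

\section{Formation of shocks}\label{sec:shocks}
For data which depend on one linear combination of the variables there is an exact criterion, with no restriction on the size.

\begin{proposition}\label{plane}
Let $G$ satisfy \eqref{hypG} and let $g(x)=\phi(k\cdot x)$, with $k\in\Z^d\setminus\{0\}$ and $\phi\in C^1(\T)$. The solution of \eqref{eqw} has a shock at some time if and only if $k\cdot DG(Dg)$ takes both positive and negative values.
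\end{proposition}
\begin{proof}
By uniqueness $w(x,t)=W(k\cdot x,t)$, where $W$ solves the one-dimensional problem with Hamiltonian $h(q)=G(qk)$ and datum $\phi$. Proposition \ref{basic} applies to $W$. Let $q_*$ be the minimum point of $h$, and set
\[
h_*(q)=h(q_*+q)-h(q_*),\qquad U(y,t)=W(y,t)-q_*y+\frac{h(q_*)\,t^\beta}{\Gamma(1+\beta)} .
\]
Then $\fd U+h_*(U_y)=0$, and $h_*$ is strictly convex with minimum $h_*(0)=0$. The condition in the statement says that $U_0=U(\cdot,0)$ is not monotone.

Suppose that $U_0$ is monotone. By comparison with translates, so is $U(t)$. For fixed $t>0$, the function $h_*(U_y)$ coincides a.e. with a continuous function. Since $h_*$ has a continuous inverse on each of the two half-lines, $U(t)\in C^1$.

Suppose now that $U_0$ is not monotone, and that $U(t)\in C^1$ for all $t$. Since $U_0'$ is periodic, there are $y_1<y_2$ with $U_0'(y_1)>0>U_0'(y_2)$. Set
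\[
m(t)=\max_{[y_1,y_2]}U(t),\qquad m_*=\max\{U_0(y_1),U_0(y_2)\}<m(0).
\]
For $\mu>1$ the function $U(y,\mu t)$ is a subsolution, because $h_*\ge0$. So $U$ is nonincreasing in time.

If $t>0$ and $m(t)>m_*$, the maximum is attained at an interior point $y$. There $U_y(y,t)=0$, hence $\fd U(y,t)=0$. By \eqref{marchaud} and monotonicity, $U(y,t)=U_0(y)$. As $U(t)\le U_0$, it follows that $U_0'(y)=0$. Thus $m(t)$ is a critical value of $U_0$. The critical values of a $C^1$ function of one variable have measure zero, and $m$ is continuous. Hence $m(t)=m(0)$ for all $t$.

If $q_*\ne0$, then $h(q_*)<h(0)=0$ and $m(t)\to-\infty$, since $W$ is bounded. This is a contradiction. If $q_*=0$, then $\osc W(t)\ge m(0)-m_*$ for all $t$, which contradicts Proposition \ref{basic}(iv).
\end{proof}

We say that $P$ is \emph{stable in} a function space $X$ if there is a neighborhood of $0$ in $X$ whose elements $g$ never produce a shock in \eqref{HJf}.

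\begin{theorem}\label{radius}
Assume \eqref{hypH}. For every $\tau\ge1$ there are $c,C>0$ such that \eqref{main} holds for all $P\in\R^d$, with $\omega=DH(P)$. Moreover:
\begin{enumerate}
\item[(i)] $P$ is stable in $C^\infty(\T^d)$ if and only if $DH(P)$ is Diophantine;
\item[(ii)] if $d\ge2$, then for almost every $P$ and all $s\ge1$, $P$ is stable in $C^s(\T^d)$ if and only if $s>d+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in \eqref{main} is Theorem \ref{global}. For the upper bound, let $g=\e\cos(k\cdot x)$ with $k\ne0$. The function $q\mapsto k\cdot DG(qk)$ equals $k\cdot\omega$ at $0$ and has derivative at least $\theta|k|^2$. By Proposition \ref{plane}, a shock forms if $\e\theta|k|^2>|k\cdot\omega|$. Since $\|g\|_{B^{\tau+2}}\le C\e|k|^{\tau+2}$, we get $\varrho_\tau(P)\le C|k|^\tau|k\cdot\omega|$ for every $k\ne0$.

These examples are smooth, and the norms $B^{\tau+2}$ generate the topology of $C^\infty$ modulo constants. This gives (i). By the Khintchine-Groshev theorem \cite{sp}, almost every $\omega$ satisfies $\gamma_{d-1}(\omega)=0$ and $\gamma_\tau(\omega)>0$ for all $\tau>d-1$. The map $DH$ is a diffeomorphism of $\R^d$. So (ii) follows from the embeddings $C^s\subset B^{\tau+2}$ for $s>\tau+2$, and $B^{d+1}\subset C^s$ for $s\le d+1$.
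\end{proof}

To treat a fixed perturbation, we show that a solution without shocks satisfies a uniform H\"older estimate for the gradient. The proof adapts an argument of \cite{f} to a H\"older continuous right-hand side.

\begin{lemma}\label{rigid}
Let $\alpha=(1-\beta)/2$. If $w$ solves \eqref{eqw} and has no shock at time $t>0$, then
\[
\|Dw(t)\|_{C^\alpha}\le C(L_g\lambda_t)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\phi=w(t)$ and $f=\lambda_tF_t$, so that $G(D\phi)=f$ everywhere. The Legendre transform $L$ of $G$ satisfies $D^2L\le\theta^{-1}I$. For every $C^1$ curve $Y$,
\[
\phi(Y(r_2))-\phi(Y(r_1))\le\int_{r_1}^{r_2}\big(L(\dot Y)+f(Y)\big)\,dr .
\]
Equality holds along the solutions of $\dot X=DG(D\phi(X))$. By Peano's theorem, for each $x$ there is such a solution on $\R$ with $X(0)=x$.

Given $h\in\R^d$ and $\rho>0$, apply the inequality to the curves $Y_\pm(r)=X(r)\pm(1-|r|/\rho)h$. Add the two inequalities and subtract twice the equality for $X$. On $[-\rho,0]$ this bounds the second difference of $\phi$ from above, and on $[0,\rho]$ from below. By Proposition \ref{basic}(iii), we obtain
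\[
|\phi(x+h)+\phi(x-h)-2\phi(x)|\le\frac{|h|^2}{\theta\rho}+C\rho L_g\lambda_t|h|^{1-\beta}.
\]
With the best choice of $\rho$, the right-hand side is $C(L_g\lambda_t)^{1/2}|h|^{1+\alpha}$. The kernel of $\Delta_K$ is even and has mean zero, so $\|\phi_K\|\le C(L_g\lambda_t)^{1/2}K^{-1-\alpha}$. This implies the assertion.
\end{proof}

Let $\mathcal O$ be the closure of the line $\R\omega$ in $\T^d$. It is a subtorus, and it is proper exactly when $\omega$ is resonant, that is, $k\cdot\omega=0$ for some $k\in\Z^d\setminus\{0\}$. We denote by $\langle f\rangle(x)$ the mean of $f$ over the coset $x+\mathcal O$.

\begin{proposition}\label{resonant}
Let $\omega$ be resonant, and suppose that $\langle g\rangle$ attains its minimum on only one coset of $\mathcal O$. Then the solution of \eqref{eqw} has a shock at every sufficiently large time.
\end{proposition}
\begin{proof}
Suppose that $w(t_n)\in C^1$ for a sequence $t_n\to\infty$. Let $\mu_n=\lambda_{t_n}^{1/2}$ and $U_n=(w(t_n)-w(0,t_n))/\mu_n$. By Lemma \ref{rigid} and Proposition \ref{basic}, along a subsequence $U_n\to U$ in $C^1(\T^d)$ and $F_{t_n}\to g-\ell$ uniformly, for some constant $\ell$. The equation reads
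\[
\mu_n^{-1}\pd_\omega U_n+\mu_n^{-2}Q(\mu_nDU_n)=F_{t_n}.
\]
Multiplying by $\mu_n$ and passing to the limit, we get $\pd_\omega U=0$. So $U$ and $DU$ are constant on the cosets of $\mathcal O$. If instead we take the mean over the cosets, the first term disappears, and in the limit
\begin{equation}\label{eik}
\tfrac12\,D^2Q(0)DU\cdot DU=\langle g\rangle-\ell .
\end{equation}
Hence every critical point of $U$ is a minimum point of $\langle g\rangle$. In particular, the maximum and the minimum of $U$ are attained on the same coset, so $U$ is constant. By \eqref{eik}, $\langle g\rangle$ is constant. Since $\mathcal O\ne\T^d$, this contradicts the hypothesis.
\end{proof}

Recall that $\cS(g)$ is the set of $P\in\R^d$ for which the solution of \eqref{HJf} has a shock at some time.

\begin{theorem}\label{web}
Assume \eqref{hypH} and let $d\ge2$.
\begin{enumerate}
\item[(i)] For every Lipschitz periodic $g$, the set $\cS(g)$ is open.
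\item[(ii)] For $g$ in a dense $G_\delta$ subset of $C^\infty(\T^d)$, the set $\cS(\e g)$ is dense in $\R^d$ for every $\e>0$.
\item[(iii)] Let $g\in C^\infty(\T^d)$ be nonconstant, and let $B$ be an open ball containing the minimum point of $H$. Then
\[
0<\liminf_{\e\to0^+}\frac{|\cS(\e g)\cap B|}\e\le\limsup_{\e\to0^+}\frac{|\cS(\e g)\cap B|}\e<\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $P_n\notin\cS(g)$ converge to $P$. By \eqref{stab}, the corresponding solutions satisfy $w_n(t)\to w(t)$ uniformly for each $t>0$. By Lemma \ref{rigid}, $w(t)\in C^{1,\alpha}$. So $P\notin\cS(g)$.

(ii) Fix $j\in\Z^d\setminus\{0\}$, and let $\mathcal O$ be the circle $\R j\subset\T^d$. We regard $\langle g\rangle$ as a function on the torus $\T^d/\mathcal O$, which has dimension $d-1\ge1$. Consider the set of $g$ for which the minimum points of $\langle g\rangle$ form a set of diameter less than $1/n$. It is open. It is also dense, because we can add to $g$ a small smooth nonnegative function on $\T^d/\mathcal O$ which vanishes only at one minimum point of $\langle g\rangle$. By Baire's theorem, the intersection of these sets over all $n$ and $j$ is a dense $G_\delta$. For $g$ in it and $\e>0$, Proposition \ref{resonant} shows that $P\in\cS(\e g)$ whenever $DH(P)$ is a nonzero multiple of an integer vector. Such $P$ are dense.

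(iii) For small $\e$, Theorem \ref{global} with $\tau=d$ shows that $P\in\cS(\e g)$ implies
\[
|k\cdot DH(P)|\le C\e\|g\|_{B^{d+2}}|k|^{-d}\qquad\text{for some }k\ne0.
\]
For each $k$, this condition defines a subset of $B$ of measure $O(\e|k|^{-d-1})$. Summing over $k$ we get the upper bound.

For the lower bound, choose a primitive vector $k\in\Z^d$ such that
\[
\bar g(x)=\sum_{n\in\Z}\hat g(nk)e^{ink\cdot x}=\phi(k\cdot x)
\]
is not constant. Let $\xi_0=\theta|k|^2\min\{\max\phi',-\min\phi'\}>0$. Almost every $\omega_0$ in the hyperplane $k^\perp$ satisfies $j\cdot\omega_0\ne0$ for all $j\in\Z^d\setminus\Z k$. Fix such an $\omega_0$ and $\xi\in(-\xi_0,\xi_0)$, and define $P_\e$ by
\begin{equation}\label{Pe}
DH(P_\e)=\omega_0+\e\xi k/|k|^2 .
\end{equation}
We claim that $P_\e\in\cS(\e g)$ for all small $\e>0$.

After the scaling \eqref{scaling}, the problem with slope $P_\e$ and perturbation $\e g$ becomes \eqref{eqw} with datum $g$ and Hamiltonian
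\[
G_\e(p)=\e^{-1}\omega_0\cdot p+G_0(p)+O(\e),\qquad G_0(p)=\xi\,\frac{k\cdot p}{|k|^2}+\frac12D^2H(P_0)p\cdot p .
\]
The error is uniform for bounded $p$. Let $w_\e$ be the solution of this problem, and let $w_0$ be the solution with Hamiltonian $G_0$ and datum $\bar g$. By the choice of $\xi_0$ and Proposition \ref{plane}, $w_0$ has a shock at some time $t_0>0$. The function
\[
z_\e(x,t)=\E\big[(g-\bar g)(x-\e^{-1}E_t\,\omega_0)\big]
\]
solves $\fd z_\e+\e^{-1}\omega_0\cdot Dz_\e=0$, and $\|z_\e(t)\|_{C^1}\le\|g-\bar g\|_{C^1}$. Its Fourier coefficients are $\hat g(j)\E[e^{-iE_t\,j\cdot\omega_0/\e}]$, for $j\notin\Z k$. Since $E_t$ has a density, the Riemann-Lebesgue lemma gives $\|z_\e(t)\|_{C^1}\to0$ for each $t>0$.

The function $w_0$ is Lipschitz in $x$ and constant in the direction $\omega_0$. Hence $y=w_0+z_\e$ satisfies $y(0)=g$ and, in the viscosity sense,
\[
|\fd y+G_\e(Dy)|\le C'\big(\e+\|Dz_\e(t)\|\big),
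\]
with $C'$ independent of $\e$. By \eqref{stab} and dominated convergence, $w_\e(t_0)\to w_0(t_0)$ uniformly. The constant in Lemma \ref{rigid} does not depend on $\omega$, so it is the same for all $G_\e$. If $w_\e(t_0)$ were $C^1$ along a sequence $\e\to0$, then $w_0(t_0)$ would be $C^{1,\alpha}$. This proves the claim.

In the coordinates \eqref{Pe}, the Lebesgue measure in the variable $\omega=DH(P)$ is $\e|k|^{-1}d\omega_0\,d\xi$. The map $DH$ is Lipschitz, and $DH(B)$ is an open neighborhood of $0$. By the claim and Fatou's lemma,
\[
\liminf_{\e\to0^+}\e^{-1}|\cS(\e g)\cap B|\ge c\,\xi_0|k|^{-1}\,\mathcal H^{d-1}\big(k^\perp\cap DH(B)\big)>0 .\qedhere
\]
\end{proof}

\begin{remark}
The shocks of Proposition \ref{plane} are transient if $k\cdot\omega\ne0$. Indeed, in that case $h(q_*)<0$, so for large $t$ the right-hand side of $h_*(U_y)=\lambda_tF_t-h(q_*)$ is positive. Then $U(t)$ has no local minimum. Since $U_y$ is periodic, $U(t)$ is monotone, and hence $C^1$. For $d\ge2$ and Diophantine $\omega$, we do not know whether the shocks produced by general large smooth data also disappear in finite time.
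\end{remark}

\section{Examples and comparison with the Hopf-Lax formula}\label{sec:ex}
In the first two examples $H(p)=|p|^2/2$, so that $\omega=P$.

\subsection{A single harmonic}
Let $g=\e\cos(k\cdot x)$ with $k\ne0$. The solution of the classical problem \eqref{HJ} loses its smoothness at time $1/(\e|k|^2)$, for every $P$. For every $\beta\in(0,1)$, Proposition \ref{plane} gives instead
\[
\cS(g)=\{P:\ |k\cdot P|<\e|k|^2\}.
\]
In particular, the density in Theorem \ref{web}(ii) does not hold for all $g$.

\subsection{Data of arbitrary size}
Let $d\ge2$. For the quadratic Hamiltonian, the scaling \eqref{scaling} gives $\cS(\e g)=\e\,\cS(g)$. By Theorem \ref{web}(iii), for every smooth nonconstant periodic $g$ the measure of $\cS(g)\cap\{|P|<R\}$ is comparable to $R^{d-1}$ as $R\to\infty$. So the slopes without shocks have density one at infinity, however large $g$ is.

Now take
\[
g(x)=-\exp(\cos x_1+\dots+\cos x_d).
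\]
This function is even and all its Fourier coefficients are negative. For resonant $P$, the function $\langle g\rangle=\sum_{k\cdot P=0}\hat g(k)\cos(k\cdot x)$ is minimal exactly where all these cosines equal $1$. By Kronecker's theorem, this set is $\mathcal O$. Hence, by Proposition \ref{resonant}, every resonant slope produces shocks at all large times. For this analytic datum, the slopes without shocks form a closed nowhere dense set of density one at infinity.

\subsection{The subordinated Hopf-Lax formula}\label{sec:HL}
Let $g$ be nonconstant and satisfy the hypotheses of Theorem \ref{global}. Let $W$ be the Hopf-Lax solution of $\pd_tW+G(DW)=0$ with datum $g$. For problem \eqref{eqw}, the formula of \cite{cdi} is
\[
w_\beta(x,t)=\E[W(x,E_t)].
\]
The Legendre transform of $G$ satisfies $0\le L(q)\le|q-\omega|^2/(2\theta)$. Hence $0\le W(t)-\min g\le C/t$, and $w_\beta(t)\to\min g$ uniformly as $t\to\infty$.

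The solution $w$ behaves differently. Integrating \eqref{eqw} over $\T^d$, we get
\[
\int_{\T^d}w(t)\,dx=\int_{\T^d}g\,dx-I^\beta\Big[\int_{\T^d}Q(Dw)\,dx\Big](t).
\]
By \eqref{decay}, $Q(Dw)=O((1+t)^{-2\beta})$, so the last term tends to $0$. Thus $w(t)$ converges uniformly to the mean of $g$, and $w>w_\beta$ for large $t$.

It follows that $w_\beta$ is not the viscosity solution, which answers the question raised at the end of \cite[Section 3]{cdi}. Since $w$ is classical, $w_\beta$ is not the maximal a.e. subsolution either, contrary to \cite[Proposition 3.2]{cdi}. The minimum in the formula is taken after $E_t$ is known, so the corresponding control anticipates the trapping events.

\end{document}
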